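# Unequal Cursedness and Knightian Uncertainty: Sharp Bounds on Trade

Claude

*Autonomous unpublished manuscript*

**Abstract.** Preker (2025) shows that in a two-player exchange game, Knightian uncertainty about the median type makes fully cursed maxmin players trade more. We keep this game and its symmetric distribution bands, allow arbitrary degrees of cursedness $\chi_1\le\chi_2$, and determine how far the finding extends. If the degrees are equal, every band admits an equilibrium with at least as much trade as without uncertainty. If they differ, however slightly, a suitable band makes the probability of trade arbitrarily small in every equilibrium. An equilibrium with trade exists under all bands if and only if $\chi_2=1$ or $\chi_2(1+2\chi_1)>1$, whereas $\chi_2>\frac12$ suffices without uncertainty. In this region, we find the sharp lower bound on trade in such equilibria when the median is known. For all degrees, we find the sharp upper bound over all bands.

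**JEL Classification:** C72, D81, D82, D91

## 1 Introduction

Private information alone gives rational agents no reason to trade (Milgrom and Stokey 1982), yet laboratory subjects trade on it regularly (Carrillo and Palfrey 2009, 2011). A leading explanation is that they are *cursed* (Eyster and Rabin 2005): to some degree $\chi\in[0,1]$, they overlook what a partner's consent says about the partner's information. Preker (2025) adds *Knightian uncertainty* to this model and finds that it reinforces the curse, provided that cursed players are fully cursed. In this paper, we ask how much of this finding remains at other degrees of cursedness.

The game is easily described. Two players each draw a private number from the uniform distribution on $[0,1]$. The numbers are swapped if both players ask for it, and whoever ends up with the larger one wins. When the distribution is known, trade is possible exactly if at least one player's degree of cursedness exceeds $\frac12$ (Preker 2025, Theorem C.6).

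Now suppose that the players know the probabilities of low and of high numbers only up to a factor of two, and that they prepare for the worst case. The reader may want to guess what happens to the critical degree $\frac12$. Does it fall, because uncertainty reinforces the curse? Or does it rise, because uncertainty makes players wary of their partners?

It does both. Against an equally cursed opponent, the critical degree falls to $\frac13$. Against a rational opponent, it rises to $\frac23$ (Example 4.3). The effect of uncertainty thus depends on how cursedness is distributed between the players. Our results describe this dependence for degrees $\chi_1\le\chi_2$ and the whole class of symmetric distribution bands used by Preker.

1. If $\chi_1=\chi_2$, uncertainty never reduces the largest equilibrium probability of trade. If $\chi_1<\chi_2$ and there is trade without uncertainty, then suitable arbitrarily narrow bands reduce trade, and suitable wide bands remove almost all of it, in every equilibrium (Theorem 5.1).
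2. An equilibrium with trade exists under every band if and only if $\chi_2=1$ or $\chi_2(1+2\chi_1)>1$. In this region, we give a lower bound on trade in every such equilibrium. It is sharp if the median is known (Theorem 5.2).
3. If both degrees are positive, a suitable band admits an equilibrium in which trade is almost certain. If one player is rational, the least upper bound on the probability of trade is $(2\chi_2-1)/(4\chi_2^2)$ for $\chi_2>\frac12$, and zero otherwise (Theorem 5.3).

These statements cover all measurable mixed strategies.

Why does it matter whether the degrees are equal? A partially cursed player has some fear of swapping with a type below their own. If both players offer to trade below the same threshold, the marginal type fears exactly those opponents whom they would beat by keeping their number. The worst case for keeping the number makes these opponents rare, and so uncertainty weakens the fear. A less cursed opponent, however, may use a lower threshold. The worst case can then move probability from between the two thresholds to below the lower one. This leaves the value of refusing unchanged and makes offering more dangerous. A fully cursed player has no such fear to begin with, so this effect is absent from Preker's theorems.

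Section 2 discusses related work, and Section 3 presents the model. Section 4 reduces the equilibrium conditions to two equations. Section 5 contains the bounds, and Section 6 concludes. The proofs are collected in Appendix A.

## 2 Literature

The closest work is Preker (2025), from which we take the game, the class of bands, and the treatment of uncertainty. Under uncertainty, that paper studies two rational players (Proposition 5.4), two fully cursed players (Theorem 5.9), and one of each (Theorem 5.14). The first and the last of these results are restricted to cut-off strategies. Its Appendix C covers all degrees of cursedness, but only for a known distribution. We treat the two dimensions together. The observation that a cursed player regards the opponent's action as a hedge, in the sense of Raiffa (1961), is also due to Preker.

Partial cursedness goes back to Eyster and Rabin (2005). Eyster, Rabin, and Vayanos (2019) show that a financial market with both cursed and rational traders can have more volume than one with cursed traders only. Cohen and Li (2026) separate cursedness from the equilibrium hypothesis and apply the resulting concept to betting and bilateral trade. The players in these papers do not have maxmin preferences.

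Such preferences were axiomatized by Gilboa and Schmeidler (1989), and they underlie the Knight-Nash equilibrium of Decerf and Riedel (2020). Bauch and Riedel (2022) combine them with distribution bands in a model of partnership dissolution. Since Dow and Werlang (1992), uncertainty aversion has been associated with less trade. De Castro and Chateauneuf (2011) prove a general result of this kind for unambiguous endowments. In our game, the value of keeping one's number is itself ambiguous, which leaves room for effects in either direction.

To exclude equilibria outside the class of cut-off strategies, we inspect the highest type that offers to trade. This is a standard route to no-betting results such as that of Sebenius and Geanakoplos (1983), and Preker (2025, Proposition 4.3) follows it for a known distribution. Under a band, it requires an additional comparison between the worst cases of different types.

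## 3 The Game and the Equilibrium Concept

There are two players, $k\in\{1,2\}$, with degrees of cursedness $0\le\chi_1\le\chi_2\le1$. Their types are independent and uniformly distributed on $[0,1]$. Other continuous, strictly increasing distribution functions reduce to this case by passing to quantiles (Preker 2025, Remark 5.1). Each player observes their type and then offers or refuses to trade. Types are exchanged if both offer. The player who finally holds the higher type receives utility $1$, and the other receives $0$.

**Definition 3.1.** Let $L\colon[0,1]\to[0,1]$ be continuous and strictly increasing, with $L(1)=1$ and $L(\theta)\le\theta$ for all $\theta$. Put $H(\theta)=1-L(1-\theta)$. The *band* $\mathcal F$ with lower bound $L$ is the set of all continuous distribution functions $F$ on $[0,1]$ with $L\le F\le H$. Its *width* is $\max(H-L)$, and its *largest median* is $M=L^{-1}(\frac12)\in[\frac12,1)$. The *median is known* if $M=\frac12$.

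These are the ambiguity sets of Assumption 1 in Preker (2025), where $L$ and $H$ are called $F_l$ and $F_h$. There is no uncertainty if $L$ is the identity.

A strategy is a Borel function $\sigma\colon[0,1]\to[0,1]$ that gives each type's probability of offering. Its *frequency* is $q=\int_0^1\sigma(x)\,\mathrm dx$. A player of degree $\chi$ who faces $\sigma$ acts as if an opponent of type $x$ offered with probability
$$s(x)=\chi q+(1-\chi)\sigma(x).$$
For type $\theta$, the worst-case value of refusing is $\inf_{F\in\mathcal F}F(\theta)=L(\theta)$. The perceived advantage of offering is therefore
$$D_\chi(\theta,\sigma)=\inf_{F\in\mathcal F}\left\{\int_0^\theta(1-s)\,\mathrm dF+\int_\theta^1 s\,\mathrm dF\right\}-L(\theta).\tag{1}$$

**Definition 3.2.** A profile $(\sigma_1,\sigma_2)$ is a *$(\chi_1,\chi_2)$-cursed Knight-Nash equilibrium*, or simply an *equilibrium*, if for both $k$ and all $\theta$, we have $\sigma_k(\theta)=1$ whenever $D_{\chi_k}(\theta,\sigma_{-k})>0$ and $\sigma_k(\theta)=0$ whenever $D_{\chi_k}(\theta,\sigma_{-k})<0$. If the frequencies are $q_1$ and $q_2$, the *probability of trade* is $q_1q_2$. We speak of an *equilibrium with trade* if $q_1q_2>0$.

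As in Preker (2025), frequencies are computed under the true distribution, and each action is evaluated by its own worst case. For degrees in $\{0,1\}$, we obtain Definitions 3.2 to 3.4 of that paper. Without uncertainty, we obtain the partially cursed equilibrium of its Definition C.1. It is always an equilibrium that nobody offers.

Our benchmark is Theorem C.6 of Preker (2025). Without uncertainty, an equilibrium with trade exists if and only if $\chi_2>\frac12$. In this equilibrium, player $k$ offers below $\hat q_k$ and refuses above it, where
$$\hat q_1=\frac{2\chi_2-1}{2(2\chi_2-\chi_1)},\qquad \hat q_2=\frac{2\chi_2-1}{2\chi_2}.\tag{2}$$
For $\chi_2\le\frac12$, we set $\hat q_1=\hat q_2=0$.

## 4 Best Responses Under Uncertainty

A *cut-off strategy* with threshold $q$ offers below $q$ and refuses above $q$, so its frequency is $q$. The action at the threshold is immaterial. We write $D_\chi(\theta,q)$ for the advantage of offering against such a strategy. The following lemma extends the formulas that Preker (2025) obtains for $\chi\in\{0,1\}$.

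**Lemma 4.1.** *Fix a band and $\chi\in[0,1]$. For $q\in(0,1]$,*
$$\begin{aligned}D_\chi(\theta,q)&=\min_{L(\theta)\le x\le H(\theta)}\psi(x)-L(\theta),\quad\text{where}\\ \psi(x)&=\chi\big(q+(1-2q)x\big)+(1-\chi)\operatorname{dist}\big(x,[L(q),H(q)]\big).\end{aligned}\tag{3}$$
*As a function of $\theta$, this expression has a unique zero $B_\chi(q)\in(0,M]$. It is positive below this zero and negative above it. The function $B_\chi$ is continuous and satisfies*
$$\chi\min\{q,1-q\}\le L(B_\chi(q))\le\tfrac12.\tag{4}$$
*For $\chi=0$, we have $B_0(q)=(L+H)^{-1}(L(q))$. Finally, for $\theta\ge q$,*
$$D_\chi(\theta,q)\le\chi q\big(1-2L(\theta)\big)-(1-\chi)\min\{H(q),L(\theta)\},\tag{5}$$
*with equality if $q\le\frac12$.*

Equation (5) displays the two forces from the Introduction. The first term is the gain that the cursed part of the player expects, and uncertainty raises it. The second term is the loss from adverse selection. At $\theta=q$, it is proportional to $L(q)$, which uncertainty lowers. Once $\theta$ is sufficiently far above $q$, it is proportional to $H(q)$, which uncertainty raises.

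Under uncertainty, there can be equilibria in which neither player uses a cut-off strategy (Preker 2025, Example 5.5). Such equilibria never involve trade.

**Proposition 4.2.** *For every band and all degrees of cursedness, the equilibria with trade are exactly the profiles of cut-off strategies whose thresholds $q_1,q_2>0$ satisfy $q_1=B_{\chi_1}(q_2)$ and $q_2=B_{\chi_2}(q_1)$. If both players are rational, there is no equilibrium with trade.*

The equations are particularly simple if $\chi_1=0$. In this case, $q_1<q_2$ and $q_1\le H(q_1)<L(q_2)\le\frac12$. By (5), the equilibria with trade are then the solutions of
$$L(q_1)+H(q_1)=L(q_2)\in(0,\tfrac12],\qquad \chi_2q_1\big(1-2L(q_2)\big)=(1-\chi_2)H(q_1).\tag{6}$$

**Example 4.3.** For $a\ge1$, consider the band from Example 5.2 of Preker (2025) with
$$L(\theta)=\max\{\theta/a,\ 1-a(1-\theta)\},\qquad H(\theta)=\min\{a\theta,\ 1-(1-\theta)/a\}.$$

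If $\chi_1=\chi_2=\chi$, an equilibrium with trade exists if and only if $\chi>\frac1{1+a}$. Indeed, for small $q>0$ we have $D_\chi(q,q)=\chi q(1-2q/a)-(1-\chi)q/a$, which is positive under this condition. As $D_\chi(1,1)<0$, there is a symmetric equilibrium with trade. Conversely, equilibrium thresholds $0<r\le R$ satisfy $0\le\chi r(1-2L(R))-(1-\chi)r/a$ by (5), and this implies the condition.

If $\chi_1=0$, an equilibrium with trade exists if and only if $\chi_2>\frac a{1+a}$. To see this, note that $H(q_1)<\frac12$ implies $H(q_1)=aq_1$. The second equation in (6) thus reads $\chi_2(1-2L(q_2))=(1-\chi_2)a$. It has a solution $L(q_2)\in(0,\frac12]$ exactly under the stated condition, and the first equation then determines $q_1$. ∎

## 5 How Far Uncertainty Can Move Trade

### 5.1 How Unequal Cursedness Makes Trade Collapse

Our first theorem identifies the degrees of cursedness for which uncertainty cannot reduce trade.

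**Theorem 5.1.** *Let $\chi_2>\frac12$, so that there is trade without uncertainty.*

1. *If $\chi_1=\chi_2$, every band admits a symmetric equilibrium with a threshold of at least $\hat q_2$. The threshold is strictly greater if $L(\hat q_2)<\hat q_2$.*
2. *If $\chi_1<\chi_2$, there are bands of arbitrarily small width under which every equilibrium satisfies $q_1q_2<\hat q_1\hat q_2$.*
3. *If $\chi_1<\chi_2$, there are a constant $C=C(\chi_1,\chi_2)$ and bands with $M$ arbitrarily close to $1$ under which every equilibrium satisfies $q_1q_2\le C(1-M)$.*

Two fully cursed players can therefore trade with probability at least $\frac14$ under any band. If one of them has degree $0.999$ instead, no positive probability of trade can be guaranteed.

Part 2 rests on the adverse selection term in (5). Part 3 uses a different mechanism. For the cursed part of a player, an opponent who offers half of the time is a perfect hedge, while an opponent who nearly always offers is hardly a hedge at all. At high frequencies, offers are thus strategic substitutes. We choose a degree $\chi$ strictly between $\chi_1$ and $\chi_2$ and build a band under which two players of degree $\chi$ would, to first order, crowd out each other's offers one for one. Player 2 is more eager to offer than such a player, and player 1 is less eager. Their incentives then cannot be balanced unless one of them has almost withdrawn.

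### 5.2 When Trade Survives Every Band

Theorem 5.1 leaves open whether trade can vanish altogether, and how much uncertainty a collapse requires. The answers depend on the condition
$$\chi_2=1\qquad\text{or}\qquad\chi_2(1+2\chi_1)>1.\tag{7}$$
If (7) holds, define $p_2\in(0,\frac12]$ and $p_1$ by
$$2\chi_1\chi_2(1-p_2)(1-2p_2)=1-\chi_2,\qquad p_1=2\chi_1p_2(1-p_2),\tag{8}$$
where $p_2=\frac12$ if $\chi_2=1$. For $\chi_2<1$, the solution exists and is unique because $(1-p)(1-2p)$ decreases strictly from $1$ to $0$ on $[0,\frac12]$.

**Theorem 5.2.**

1. *An equilibrium with trade exists under every band if and only if (7) holds. If (7) fails, there is none under a band with known median and width $\max\{\chi_2-\frac12,0\}$.*
2. *Let (7) hold. Under any band, every equilibrium with trade satisfies*
$$q_1q_2\ge\min\{p_1p_2,\ \chi_1M(1-M)\}.$$
*If the median is known, it satisfies $q_1\ge p_1$ and $q_2\ge p_2$.*
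3. *Let (7) hold. If $\chi_2<1$, there is a band with known median under which $(p_1,p_2)$ is the only equilibrium with trade. If $\chi_2=1$, there is a sequence of bands with known median whose unique equilibria with trade converge to $(p_1,p_2)$.*

Without uncertainty, the less cursed player has no influence on whether trade is possible. Under (7), both players matter. For instance, a player of degree $0.6$ can trade with any opponent when the distribution is known, but a band of width $0.1$ ends all trade with opponents of degree at most $\frac13$.

If (7) holds and $0<\chi_1<\chi_2$, Theorem 5.2 also shows that trade can only tend to zero if $M$ tends to $1$. Moreover, the order $1-M$ in Theorem 5.1 is then optimal.

### 5.3 How Much Trade Uncertainty Can Create

In the opposite direction, what matters is whether one of the players is fully rational.

**Theorem 5.3.**

1. *If $\chi_1>0$, then for every $\varepsilon>0$, some band admits an equilibrium with $q_1q_2>1-\varepsilon$.*
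2. *If $\chi_1=0$, the supremum of $q_1q_2$ over all bands and equilibria is $\hat q_2(1-\hat q_2)$.*

Let $T$ be the supremum of the probability of trade over the equilibria of a given band. The following table summarizes Theorems 5.1 and 5.3.

| Degrees | $T$ without uncertainty | Infimum of $T$ over bands | Supremum of $T$ over bands |
|---|---|---|---|
| $0<\chi_1=\chi_2$ | $\hat q_2^{\,2}$ | $\hat q_2^{\,2}$ | $1$ |
| $0<\chi_1<\chi_2$ | $\hat q_1\hat q_2$ | $0$ | $1$ |
| $0=\chi_1\le\chi_2$ | $\hat q_2^{\,2}/2$ | $0$ | $\hat q_2(1-\hat q_2)$ |

Uncertainty can also change who profits from trade. With a known distribution, the less cursed player wins more often in the equilibrium with trade (Preker 2025, Theorem C.8). Under a band, this ranking can be reversed by nearly the largest margin that cut-off strategies allow.

**Proposition 5.4.** *In every equilibrium, each player's true ex-ante probability of winning is at most $\frac34$. If $0<\chi_1<\chi_2$, then for every $\varepsilon>0$, some band admits an equilibrium in which the more cursed player wins with probability greater than $\frac34-\varepsilon$.*

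## 6 Conclusion

We have determined how far the positive effect of Knightian uncertainty on cursed trade extends in the game of Preker (2025). Among the degrees of cursedness that allow trade without uncertainty, only equal degrees guarantee that uncertainty does not reduce the largest equilibrium probability of trade. For all other pairs, some band removes almost all trade. The curve $\chi_2(1+2\chi_1)=1$ marks where it can be removed entirely.

Example 4.3 suggests an experimental test: the same band should make trade easier between similarly cursed subjects, and harder between a partially cursed subject and a rational opponent. On the theoretical side, we have not found the exact lower bound for every value of $M$. Nor have we treated the variant in Appendix B of Preker (2025), in which the opponent's frequency is itself uncertain.

## A Proofs

Throughout, $z^+=\max\{z,0\}$.

**Proof of Lemma 4.1.** Against a cut-off strategy with threshold $q$, the expression in braces in (1) equals
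$$\chi\big(q+(1-2q)F(\theta)\big)+(1-\chi)\,|F(\theta)-F(q)|,$$
which is at least $\psi(F(\theta))$. Conversely, let $x\in[L(\theta),H(\theta)]$. The function $F_x=\max\{L,\min\{x,H\}\}$ belongs to $\mathcal F$ and satisfies $F_x(\theta)=x$. Moreover, $F_x(q)$ is the point of $[L(q),H(q)]$ closest to $x$. This proves (3). In particular, $D_\chi$ is jointly continuous in $(\theta,q)$.

We have $D_\chi(0,q)=\chi q+(1-\chi)L(q)>0$. If $x>\frac12$, then $q+(1-2q)x<x$ and $\operatorname{dist}(x,[L(q),H(q)])\le|x-q|<x$, so $\psi(x)<x$. Hence $D_\chi(\theta,q)<0$ for $\theta>M$.

Let $\chi>0$ and $\theta<\theta'$. If $x$ attains the minimum in (3) for $\theta$, then $x'=\max\{x,L(\theta')\}$ is feasible for $\theta'$, and $0\le x'-x\le L(\theta')-L(\theta)$. All slopes of $\psi$ are at most $1-2\chi q$. Therefore,
$$D_\chi(\theta',q)-D_\chi(\theta,q)\le-\min\{1,2\chi q\}\big(L(\theta')-L(\theta)\big)<0.$$
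For $\chi=0$, Equation (3) gives
$$D_0(\theta,q)=\max\{L(q)-H(\theta),\ L(\theta)-H(q),\ 0\}-L(\theta),$$
which has the sign of $L(q)-H(\theta)-L(\theta)$. In both cases, there is a unique zero with the claimed sign pattern, and we obtain the formula for $B_0$. Uniqueness of the zero and joint continuity imply that $B_\chi$ is continuous. The lower bound in (4) holds because $q+(1-2q)x$ is a convex combination of $q$ and $1-q$.

Finally, let $\theta\ge q$. Inserting $x=L(\theta)$ into (3) gives (5), since the distance term is then $(L(\theta)-H(q))^+$. If $q\le\frac12$, the function $\psi$ is nondecreasing on $[L(q),1]$, so this choice of $x$ is optimal. ∎

**Proof of Proposition 4.2.** Let $U$ be uniformly distributed on $(0,1)$. If $F\in\mathcal F$, its quantile function is strictly increasing and lies between $H^{-1}$ and $L^{-1}$. Conversely, if a random variable $Y$ has no atoms and $H^{-1}(U)\le Y\le L^{-1}(U)$, its distribution function belongs to $\mathcal F$.

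Consider an equilibrium with trade, and let $c=\sup\{\theta:\sigma_1(\theta)+\sigma_2(\theta)>0\}$. Then $c>0$, and there are a player $j$ and types $\theta_n\le c$ with $\theta_n\to c$ and $\sigma_j(\theta_n)>0$. Write $\chi=\chi_j$, $\sigma=\sigma_{-j}$, $q=q_{-j}>0$, and $D=D_\chi(\cdot,\sigma)$. We know that $D(\theta_n)\ge0$ and that $\sigma$ vanishes above $c$.

*Step 1: $\chi>0$.* Let $W$ be uniform on $(0,1)$ and independent of $U$. Define
$$Y=\begin{cases}(1-W)U+WL^{-1}(U)&\text{if }U\le L(c),\\ L^{-1}(U)&\text{if }U>L(c).\end{cases}$$
Given $W$, this is a strictly increasing function of $U$, and $H^{-1}(U)\le U\le Y\le L^{-1}(U)$. So the distribution function $G$ of $Y$ belongs to $\mathcal F$. It satisfies $G(c)=L(c)$.

Every Borel set $A\subset[0,c]$ of positive Lebesgue measure has positive probability under $G$. If $A\cap\{x:L(x)=x\}$ has positive measure, this holds because $Y=U$ whenever $U$ lies in that set. Otherwise, almost every $x\in A$ satisfies $L(x)<x<c$. At such points, the absolutely continuous part of $G$ has, almost everywhere, a density of at least
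$$\int_{L(x)}^{\min\{x,L(c)\}}\frac{\mathrm dt}{L^{-1}(t)-t}>0.$$
As $q>0$, it follows that $\int_0^c\sigma\,\mathrm dG>0$. If $\chi$ were zero, we would obtain
$$0\le D(\theta_n)\le G(\theta_n)-L(\theta_n)-\int_0^{\theta_n}\sigma\,\mathrm dG+\int_{\theta_n}^c\sigma\,\mathrm dG\ \longrightarrow\ -\int_0^c\sigma\,\mathrm dG<0.$$
Hence $\chi>0$. In particular, two rational players do not trade.

*Step 2: $\sigma_j$ is a cut-off strategy.* Fix $\theta<\theta'\le c$ and $F\in\mathcal F$. Let $X$ be the quantile function of $F$ evaluated at $U$. Put $X'=L^{-1}(U)$ if $U>L(c)$ and $X\in(\theta,c]$, and $X'=X$ otherwise. Both quantile functions are injective, so $X'$ has no atoms, and its distribution function belongs to $\mathcal F$.

Let $f_\theta(x)$ equal $1-s(x)$ for $x<\theta$ and $s(x)$ for $x>\theta$. Recall that $s\ge\chi q$, with equality above $c$. Almost surely, the difference $\Delta=f_{\theta'}(X')-f_\theta(X)$ satisfies the following.

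- If $U<L(\theta)$, then $X'=X<\theta$, and $\Delta=0$.
- If $L(\theta)<U<L(\theta')$, then $X'=X<\theta'$. So $\Delta$ is $0$ or $1-2s(X)$, and hence at most $1-\chi q$.
- If $L(\theta')<U<L(c)$, then $\Delta\le1$.
- If $U>L(c)$, then $\Delta=0$ unless $X\in(\theta,c]$. In that case, $X'>c$ and $\Delta=\chi q-s(X)\le0$.

Taking expectations and then the infimum over $F$, we find
$$D(\theta')\le D(\theta)-\chi q\big(L(\theta')-L(\theta)\big)+L(c)-L(\theta').$$
With $\theta'=\theta_n\to c$, this yields $D(\theta)\ge\chi q(L(c)-L(\theta))>0$ for every $\theta<c$. Thus $\sigma_j$ is a cut-off strategy with threshold $c$.

By Lemma 4.1, the opponent uses a cut-off strategy as well, and the thresholds satisfy the stated equations. The same lemma shows that every positive solution of these equations is an equilibrium. ∎

We need two more lemmas. The first bounds best responses from below, uniformly over all bands.

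**Lemma A.1.** *Let $q\in(0,\frac12]$, $z=L(q)$, and $y=L(B_\chi(q))$. Then*
$$(1-\chi)y\ge\chi z(1-2y)\qquad\text{and}\qquad y\ge2\chi z(1-z).$$

**Proof.** By (3), $y=\psi(x)$ for some $x\ge y$. The expression $q+(1-2q)x$ is symmetric in $q$ and $x$. It is nondecreasing in either variable as long as the other is at most $\frac12$. Since $z\le q\le\frac12$ and $y\le\frac12$, we get $y\ge\chi(z+(1-2z)y)$, which is the first inequality.

If $x\ge z$, the same monotonicity gives $y\ge\chi(z+(1-2z)z)$, which is the second inequality. If $x<z$, put $\rho=2\chi(1-z)$. Then
$$y\ge\chi\big(z+(1-2z)x\big)+(1-\chi)(z-x)=z-(1-\rho)x.$$
As $y\le x<z$, this forces $\rho<1$. Hence $y\ge z-(1-\rho)z=\rho z$. ∎

The second lemma concerns the bands that will attain these bounds. For $K\ge1$, let $\mathcal F_K$ be the band with
$$L(\theta)=\theta,\qquad H(\theta)=\min\left\{K\theta,\ \tfrac12-\tfrac1K\left(\tfrac12-\theta\right)\right\}\qquad\text{for }\theta\le\tfrac12,$$
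extended to $[\frac12,1]$ by $H(\theta)=1-L(1-\theta)$. Its median is known, and its width is $\frac{K-1}{2(K+1)}$.

**Lemma A.2.** *Under $\mathcal F_K$, every equilibrium with trade satisfies $q_1\le q_2\le\hat q_2$, with $q_1<q_2$ if $\chi_1<\chi_2$. Moreover,*
$$\chi_2q_1(1-2q_2)=(1-\chi_2)\min\{H(q_1),q_2\},\qquad q_1\ge2\chi_1q_2(1-q_2).\tag{9}$$

**Proof.** Both thresholds are at most $M=\frac12$. Let $\{i,j\}=\{1,2\}$ with $q_i\le q_j$. By (5) and Lemma A.1,
$$\chi_jq_i(1-2q_j)=(1-\chi_j)\min\{H(q_i),q_j\}\ge(1-\chi_j)q_i,\qquad q_i\ge2\chi_iq_j(1-q_j).$$
It follows that
$$2\chi_i(1-q_j)\le q_i/q_j\le1\le2\chi_j(1-q_j).$$
If $q_i<q_j$, then $\chi_i<\chi_j$, and so $j=2$. If $q_i=q_j$, the chain holds for both labelings, so $\chi_1=\chi_2$, and we may again take $j=2$. Finally, $2\chi_2(1-q_2)\ge1$ implies $q_2\le\hat q_2$. ∎

For high thresholds, it is convenient to reflect (3). Put $\eta_k=1-q_k$ and $\mu_k=L(\eta_k)=1-H(q_k)$. Substituting $\xi=1-x$, the equation $q_k=B_{\chi_k}(q_{-k})$ becomes
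$$L(q_k)=\min_{\mu_k\le\xi\le1-L(q_k)}\Big\{\chi_k\big(\eta_{-k}+(1-2\eta_{-k})\xi\big)+(1-\chi_k)\operatorname{dist}\big(\xi,[\mu_{-k},1-L(q_{-k})]\big)\Big\}.\tag{10}$$

**Proof of Theorem 5.1.** *Part 1.* Write $\chi$ for the common degree. Since $\hat q_2\le\frac12$ and $2\chi\hat q_2+1-\chi=\chi$, Equation (5) gives
$$D_\chi(\hat q_2,\hat q_2)=\chi\big(\hat q_2-L(\hat q_2)\big)\ge0.$$
As $D_\chi(1,1)<0$, the continuous function $q\mapsto D_\chi(q,q)$ has a zero in $[\hat q_2,1)$. This zero is the threshold of a symmetric equilibrium. It exceeds $\hat q_2$ if $L(\hat q_2)<\hat q_2$.

*Part 2.* Take $\mathcal F_K$ with any $K>1$, and consider an equilibrium with trade. By Lemma A.2, $q_1<q_2\le\hat q_2$ and $2\chi_1(1-q_2)<1$. On $[q_1,q_2]$, player 1's function $\psi$ is
$$\psi(x)=q_2-\big(1-2\chi_1(1-q_2)\big)x,$$
which is strictly decreasing. Since $H(q_1)>q_1$, Equation (3) implies $q_1<\psi(q_1)$. That is,
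$$q_1<\frac{q_2}{2(1-\chi_1+\chi_1q_2)}\le\frac{\hat q_2}{2(1-\chi_1+\chi_1\hat q_2)}=\hat q_1.$$
The width of $\mathcal F_K$ tends to zero as $K\to1$.

*Part 3.* We first construct the bands. Fix $\chi$ with $\max\{\chi_1,\frac12\}<\chi<\chi_2$, and set
$$\alpha=\frac{1-\chi}{\chi},\qquad\beta=\frac1{2\chi},\qquad\lambda(e)=1+2(1-\chi)(\beta-e)^+\quad\text{for }e\in[0,\infty].$$
Then $0<\alpha<\beta<1$, $1+\alpha=2\beta=1/\chi$, and $1\le\lambda\le2$. For $0<\delta<\alpha$, define
$$L(\theta)=\min\left\{\theta,\ \ \delta\,\lambda\!\left(\frac{1-\theta}{\delta}\right)+\delta^2\theta+\frac{(\theta-1+\alpha\delta)^+}{\delta^2}\right\}.\tag{11}$$
This function is continuous and strictly increasing, with $L(\theta)\le\theta$ and $L(1)=1$, so it defines a band. We have $L(1-\alpha\delta)\le3\delta$, whereas $L(\theta)=\theta$ at $\theta=1-\alpha\delta+\delta^2$. For small $\delta$, therefore,
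$$\alpha\delta-\delta^2<1-M<\alpha\delta.\tag{12}$$

As $q_1q_2\le\min\{q_1,q_2\}$, it suffices to show that $\min\{q_1,q_2\}/\delta$ is bounded over all equilibria and all sufficiently small $\delta$. Suppose it is not. Then there is a sequence $\delta\to0$ with equilibria for which $q_1/\delta\to\infty$ and $q_2/\delta\to\infty$. By Proposition 4.2, these equilibria satisfy (10). Since $q_k\le M$, Equation (12) allows us to pass to a subsequence along which
$$\eta_k/\delta\to e_k\in[\alpha,\infty]\qquad\text{for }k\in\{1,2\}.$$
Put $m_k=\min\{e_k,1\}$. Eventually $q_k\ge\delta$, and then (11) gives $\mu_k=\min\{\eta_k,\delta+\delta^2\eta_k\}$. Hence $\mu_k/\delta\to m_k$. Equation (11) also gives
$$\liminf\frac{L(q_k)}\delta\ge\lambda(e_k),\qquad\text{and}\qquad\lim\frac{L(q_k)}\delta=\lambda(e_k)\ \text{ if }e_k>\alpha.\tag{13}$$

For $e\in[\alpha,\infty]$, $e'\in[\alpha,\infty)$, and $\gamma\in[0,1]$, write $m=\min\{e,1\}$ and $m'=\min\{e',1\}$, and define
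$$v_\gamma(e,e')=\gamma(e'+m)+(1-\gamma)(m'-m)^+.$$
This expression is strictly increasing in $\gamma$, because $e'+m>(m'-m)^+$.

Consider player 1. We may insert $\xi=\mu_1$ into (10). Eventually $\mu_1\le\frac12\le1-L(q_2)$, so
$$L(q_1)\le\chi_1(\eta_2+\mu_1)+(1-\chi_1)(\mu_2-\mu_1)^+.$$
Together with (13), this shows that
$$\lambda(e_1)\le v_{\chi_1}(e_1,e_2)<v_\chi(e_1,e_2)\qquad\text{if }e_2<\infty.\tag{14}$$
If $e_2=\alpha$, the right-hand side equals $\chi(\alpha+m_1)\le1\le\lambda(e_1)$, which is impossible. Hence $e_2>\alpha$.

Now consider player 2. By (13), $L(q_2)/\delta\to\lambda(e_2)\le2$. By (4), $L(q_2)\ge\chi_2\min\{q_1,\eta_1\}$. Since $q_1/\delta\to\infty$, it follows that $e_1<\infty$, and in particular $\eta_1\to0$. The expression minimized in (10) for $k=2$ is then at least
$$(1-2\eta_1)\big[\chi_2(\eta_1+\xi)+(1-\chi_2)(\mu_1-\xi)^+\big].$$
The bracket increases in $\xi$ because $\chi_2>\frac12$, so it is smallest at $\xi=\mu_2$. Dividing by $\delta$ and taking limits, we obtain
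$$\lambda(m_2)=\lambda(e_2)\ge v_{\chi_2}(e_2,e_1)>v_\chi(e_2,e_1)\ge v_\chi(m_2,m_1).\tag{15}$$

It remains to see that (14) and (15) are incompatible. Let $S=m_1+m_2-2\beta$. By the choice of $\lambda$, we have for both $k$ that
$$v_\chi(m_k,m_{-k})-\lambda(m_k)=\chi S+(1-\chi)\big[(2\beta-2m_k+S)^+-(2\beta-2m_k)^+\big].$$
This quantity has the sign of $S$. Thus (15) yields $S<0$, that is, $m_1+m_2<1+\alpha$. Both summands are at least $\alpha$, so both are less than $1$, and $e_k=m_k$ for both $k$. But then (14) applies and yields $S>0$, a contradiction. ∎

**Proof of Theorem 5.2.** *Existence.* Let (7) hold. The map $\Phi=B_{\chi_2}\circ B_{\chi_1}$ is continuous on $(0,1]$, and $\Phi(1)<1$. Every fixed point yields an equilibrium with trade, so it suffices to find $q$ with $\Phi(q)>q$. Choose $q>0$ smaller than both $p_2$ and the minimum of $B_{\chi_2}$ on $[\frac12,1]$. If $B_{\chi_1}(q)\ge\frac12$, we are done.

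Otherwise, put $z=L(q)$, $y_1=L(B_{\chi_1}(q))$, and $y_2=L(\Phi(q))$. Note that $0<z<p_2\le\frac12$. If $y_2\le z$, Lemma A.1 gives
$$(1-\chi_2)z\ge\chi_2y_1(1-2z)>0\qquad\text{and}\qquad y_1\ge2\chi_1z(1-z).$$
Hence $\chi_2<1$ and $1-\chi_2\ge2\chi_1\chi_2(1-z)(1-2z)$, which contradicts $z<p_2$. So $y_2>z$, that is, $\Phi(q)>q$.

*The lower bounds.* Let (7) hold, and consider an equilibrium with trade. Suppose first that $q_1,q_2\le\frac12$, as is always the case if the median is known. With $y_k=L(q_k)>0$, Lemma A.1 gives
$$(1-\chi_2)y_2\ge\chi_2y_1(1-2y_2),\qquad y_1\ge2\chi_1y_2(1-y_2).$$
If $\chi_2=1$, the first inequality forces $y_2=\frac12=p_2$. If $\chi_2<1$, the two together imply $1-\chi_2\ge2\chi_1\chi_2(1-y_2)(1-2y_2)$, so $y_2\ge p_2$. In both cases, the second inequality then gives $y_1\ge p_1$. Thus $q_k\ge y_k\ge p_k$ for both $k$.

If instead $q_j>\frac12$ for some $j$, then $q_{-j}\ge L(q_{-j})\ge\chi_1(1-q_j)$ by (4). As $q_j\le M$, we get $q_1q_2\ge\chi_1M(1-M)$. This proves part 2.

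*Sharpness for $\chi_2<1$.* Here we do not assume (7). Take $\mathcal F_K$ with $K=\max\{1,\chi_2/(1-\chi_2)\}$. Its width is $(\chi_2-\frac12)^+$. Consider an equilibrium with trade, and suppose that $H(q_1)<q_2$. By (9),
$$H(q_1)\le Kq_1(1-2q_2)<Kq_1\big(1-2H(q_1)\big).$$
This excludes $H(q_1)=Kq_1$. So $1-2H(q_1)=(1-2q_1)/K$, and the inequality yields $H(q_1)<q_1$, which is also impossible.

Therefore $q_1\le q_2\le H(q_1)$, and $x=q_2$ is feasible in (3) for type $q_1$ of player 1. It follows that $q_1\le\psi(q_2)=2\chi_1q_2(1-q_2)$. In view of (9),
$$q_1=2\chi_1q_2(1-q_2)\qquad\text{and}\qquad2\chi_1\chi_2(1-q_2)(1-2q_2)=1-\chi_2.$$
Since $0<q_2\le\frac12$, the second equation implies (7), and $(q_1,q_2)=(p_1,p_2)$. So if (7) fails, this band admits no equilibrium with trade, which completes part 1. If (7) holds, we already know that such an equilibrium exists, and it must be $(p_1,p_2)$.

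*Sharpness for $\chi_2=1$.* Under $\mathcal F_K$, Equation (9) gives $q_2=\frac12$, and so $q_1=B_{\chi_1}(\frac12)$. For $0<\theta\le\frac12$,
$$D_{\chi_1}(\theta,\tfrac12)=\tfrac{\chi_1}2+(1-\chi_1)\big(\tfrac12-H(\theta)\big)-\theta\ \longrightarrow\ \tfrac{\chi_1}2-\theta\qquad\text{as }K\to\infty.$$
Hence $q_1\to\chi_1/2=p_1$. ∎

**Proof of Theorem 5.3.** *Part 1.* For $0<\eta<\frac14$, let $L$ be the piecewise linear function through
$$(0,0),\quad(1-2\eta,\ \chi_1\eta/2),\quad(1-\eta,\ \tfrac12),\quad(1,1).$$
It defines a band with $M=1-\eta$. For $q\in I=[1-2\eta,1-\eta]$, Equation (4) gives $\chi_1\eta\le L(B_{\chi_k}(q))\le\frac12$. So both best response functions map $I$ into itself. Their composition has a fixed point in $I$, and the corresponding equilibrium has $q_1q_2\ge(1-2\eta)^2$.

*Part 2.* Consider an equilibrium with trade. By (6) and $H(q_1)\ge q_1$, we have $\chi_2(1-2L(q_2))\ge1-\chi_2$. Hence $\chi_2>\frac12$ and
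$$q_1\le H(q_1)<L(q_2)\le\hat q_2\le\tfrac12.$$
Moreover, $L(1-q_1)=1-H(q_1)>\frac12\ge L(q_2)$, so $q_2<1-q_1$. It follows that $q_1q_2<q_1(1-q_1)<\hat q_2(1-\hat q_2)$.

For sharpness, let $\chi_2>\frac12$ and $r\in(\hat q_2/2,\hat q_2)$. The piecewise linear function $L$ through
$$(0,0),\quad(r,\ \hat q_2-r),\quad(1-\hat q_2,\ \hat q_2),\quad(1-r,\ 1-r),\quad(1,1)$$
defines a band with $H(r)=r$. Since $\chi_2(1-2\hat q_2)=1-\chi_2$, the pair $(q_1,q_2)=(r,1-\hat q_2)$ solves (6). Now let $r\to\hat q_2$. ∎

**Proof of Proposition 5.4.** Without trade, each player wins with probability $\frac12$. In an equilibrium with trade, let the thresholds be $r\le R$. Exchanges between two types below $r$ favor neither player, and all other exchanges turn the player with threshold $r$ from the loser into the winner. This player thus wins with probability $\frac12+r(R-r)$, which lies in $[\frac12,\frac34]$.

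Now let $0<\chi_1<\chi_2$, and let $\eta>0$ be small. We construct a band under which $(q_1,q_2)=(1-\eta,\frac12+\eta)$ is an equilibrium. Put
$$\mu_2=\frac{\chi_2\eta}2,\qquad\mu_1=\frac{\eta\mu_2}{\frac12-\eta},\qquad y_2=\chi_2\big(\eta+(1-2\eta)\mu_2\big),$$
$$y_1=\min_{\mu_1\le\xi\le\mu_2}\left\{\chi_1\left(\tfrac12-\eta+2\eta\xi\right)+(1-\chi_1)(\mu_2-\xi)\right\}.$$
For small $\eta$, we have $0<\mu_1<\mu_2<y_2\le2\eta<\chi_1(\frac12-\eta)\le y_1<\frac12$. So the piecewise linear function $L$ through
$$(0,0),\quad(\tfrac12-\eta,\ \mu_2),\quad(\tfrac12+\eta,\ y_2),\quad(1-\eta,\ y_1),\quad(1,1)$$
defines a band, with $L(1-q_k)=\mu_k$ and $L(q_k)=y_k$.

For both players, the distance term in (10) vanishes at $\xi=\mu_2$, and the other term increases in $\xi$. Values $\xi>\mu_2$ can therefore be ignored, and the minimum in (10) equals $y_k$ for both $k$. Hence $(q_1,q_2)$ is an equilibrium. Player 2 wins with probability $\frac12+(\frac12+\eta)(\frac12-2\eta)$, which tends to $\frac34$ as $\eta\to0$. ∎
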